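\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\def\rea{\mathbb{R}}
\def\hi{\hat\imath}
\def\calk{\mathcal{K}}
\def\caln{\mathcal{N}}
\def\calb{\mathcal{B}}

\begin{document}
\title{Limits of Load Adaptation in a Fuel Cell/Boost Converter System: A Sharp Bound for the PI-PBC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask how fast the load may be estimated in the adaptive proportional-integral passivity-based controller (PI-PBC) proposed by Cisneros {\em et al.} for a fuel cell feeding a boost converter. With a resistive load all its gains are free. With a monotone load, such as a battery, the non-adaptive PI-PBC is still globally stabilizing and the adaptive one still has the correct equilibrium. We show that the adaptation gain is nevertheless limited. We work with the averaged model, at a current below the maximum power point. First, we give a sharp {\em lower bound on the lag of every smooth, stable estimator that is exact for resistors}, which is necessary for stability with all batteries and all large proportional gains. Second, for the Immersion and Invariance estimator we find the {\em exact} largest gain that preserves local exponential stability for all PI gains and all loads at least as stiff as a resistor. The same value covers all monotone loads if the time constant of the inductor does not exceed that of the output stage. Third, if that estimator violates the lag bound on a range of currents then, for a stiff enough battery and all large proportional gains, almost no trajectory settles in the corresponding operating region. For the published parameters the largest admissible gain is about $0.07$, and a $38$\,V battery destabilizes the published tuning, whose gain is $10$.
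\end{abstract}

\section{Introduction}
\label{sec1}
A proton exchange membrane fuel cell (PEMFC) is usually connected to its load through a coupling capacitor and a boost converter. Cisneros {\em et al.} \cite{CIS} observed that the polarization curve of the cell is monotone, and deduced that the PI-PBC of \cite{HER} regulates the output voltage globally for {\em all} positive gains. For an unknown resistive load they added an Immersion and Invariance (I\&I) estimator \cite{AST}, also with free gains, and computed the current reference on-line from the polarization curve. Their Proposition 3 states that the adaptive loop is practically stable, with a residual set that shrinks as the proportional gain grows.

Fuel cells often feed batteries or motors rather than resistors. Three facts suggest that the adaptive result should extend to every load with a monotone characteristic.
\begin{itemize}
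\item The monotonicity argument used for the source applies equally to the load, so the non-adaptive PI-PBC remains globally stabilizing for all gains.
\item The estimator follows the apparent conductance of the load, and at the setpoint this is the number that the controller needs.
\item The adaptive loop has only one equilibrium with positive output voltage, and it is the desired one (Lemma \ref{lem1}).
\end{itemize}

In this paper we show that the extension is false, and we find the adaptation speed at which it fails. The main obstruction comes from the fuel cell and its capacitor. When the estimated load rises, the controller requests the current that will be needed {\em after} the cell voltage has sagged. The capacitor delays the sag, so the converter delivers surplus power. A stiff load absorbs the surplus with little change of voltage, and the estimator reads this as a further rise of the load.

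The closest result known to us is \cite{BEL}, which also estimates the polarization curve and strengthens practical stability to asymptotic stability. It allows all positive gains, under excitation conditions, and its load is a resistor. Robustness margins and performance limits of the {\em non-adaptive} controller, including a boost converter with a constant impedance, constant current load, are derived in \cite{ZON}. That unmodeled effects can destabilize an adaptive loop has been known since the examples of Rohrs {\em et al.} \cite{ROH}. Those examples use neglected dynamics, whereas ours change only the slope of a static monotone element. In power electronics, a fast load estimator corresponds to the output current feedforward of \cite{RED}, and it is well known that margins measured with a resistor change with the load impedance \cite{LI}. We have not found in this literature a necessary and sufficient condition on the adaptation gain, or a bound that applies to a general class of estimators.

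The contributions, all for operating currents below the maximum power point, are the following.
\begin{itemize}
\item A lower bound on the mean lag of every smooth, stable estimator that is exact for resistors, necessary for stability with all batteries and all large proportional gains. It is positive exactly when $r^2C_{fc}>L$, where $-r$ is the slope of the polarization curve, $C_{fc}$ is the coupling capacitance and $L$ is the inductance. In that case the I\&I estimator attains it.
\item A closed formula for the largest I\&I gain that gives local exponential stability for all PI gains and all loads at least as stiff as a resistor. Every load that is stiffer than a resistor, by however little, is destabilized by some choice of gains.
\item A proof that the failure is not confined to a small oscillation. For stiff enough batteries and large proportional gains, almost no trajectory remains in an operating region where the I\&I estimator violates the lag bound. Raising the proportional gain therefore does not shrink the residual set to the equilibrium.
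\end{itemize}

Section \ref{sec2} describes the system and the controller. The lower bound is proved in Section \ref{sec3}, the exact gain limit in Section \ref{sec4}, and the loss of practical stability in Section \ref{sec5}. Section \ref{sec6} evaluates the results for the data of \cite{CIS}, and Section \ref{sec7} collects some final remarks.

\section{System Description}
\label{sec2}
\subsection{The PEMFC}
As in \cite{CIS}, the cell voltage at the current $i>0$ is given by the Larminie--Dicks curve \cite{LAR}
\[
V(i)=c_1-c_2\ln i-c_3i-c_5e^{c_4i},\qquad c_2>0,\quad c_1,c_3,c_4,c_5\ge0 .
\]
We write $r(i):=-V'(i)>0$, and $d:\rea\to(0,\infty)$ for the inverse of $V$. If $\theta_1>0$ is the resistance of the inductor, the power that reaches the load in steady state is
\[
P(i):=iV(i)-\theta_1i^2 .
\]
Direct differentiation gives $P''<0$. Also $P(0^+)=0$, and $P$ has a unique maximizer $i_m>0$.

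\subsection{The overall system: PEMFC+boost converter and monotone load}
Let $x_1$ be the cell voltage, $x_2$ the inductor current, $x_3$ the output voltage and $1-u$ the duty ratio. The averaged model is
\begin{subequations}\label{sys}
\begin{align}
C_{fc}\dot x_1&=d(x_1)-x_2,\\
L\dot x_2&=x_1-\theta_1x_2-ux_3,\\
C\dot x_3&=ux_2-g(x_3),
\end{align}
\end{subequations}
where $g(x_3)$ is the load current. As in the analysis of \cite{CIS}, $u$ is not saturated.

Fix a setpoint $v>0$, a range of currents $I=[i_-,i_+]\subset(0,i_m)$ and an operating current $i^\star\in\inte I$. Put
\[
\theta_2:=P(i^\star)/v^2,\qquad x^\star:=(V(i^\star),i^\star,v),\qquad u^\star:=\theta_2v/i^\star .
\]
A load is {\em admissible} if $g$ is smooth and nondecreasing and $g(v)=\theta_2v$. Its {\em stiffness} is $\alpha:=g'(v)/\theta_2\ge0$. The basic example is
\begin{equation}\label{bat}
g_\alpha(x_3)=\theta_2\,[v+\alpha(x_3-v)] .
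\end{equation}
For $\alpha=1$ this is the resistor of \cite{CIS}. For $\alpha<1$ it is a resistor in parallel with a current sink. For $\alpha>1$ it is a {\em battery} under charge, with electromotive force $(1-1/\alpha)v$ and internal resistance $1/(\alpha\theta_2)$.

\subsection{The adaptive PI-PBC}
With $\hi$ denoting the estimate of $i^\star$, the controller of \cite[Proposition 3]{CIS} is
\begin{subequations}\label{pi}
\begin{align}
\dot x_c&=\hat y:=\hi x_3-vx_2,\qquad u=-K_P\hat y-K_Ix_c,\\
\hi&=\argmin_{i\in I}\big|\hat P(i)-\hat\theta_2v^2\big|,\qquad \hat P(i):=iV(i)-\hat\theta_1i^2,\label{root}
\end{align}
\end{subequations}
where \eqref{root} is the rule used there to solve the equilibrium equation. The I\&I estimator is
\begin{equation}\label{ii}
\begin{aligned}
\dot z_1&=k_1x_2(x_1-\hat\theta_1x_2-ux_3),&\hat\theta_1&=z_1-\tfrac{k_1}{2}Lx_2^2,\\
\dot z_2&=k_2x_3(ux_2-\hat\theta_2x_3),&\hat\theta_2&=z_2-\tfrac{k_2}{2}Cx_3^2 .
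\end{aligned}
\end{equation}
All four gains are positive. Along \eqref{sys}, with $\tilde\theta:=\hat\theta-\theta$,
\begin{equation}\label{err}
\dot{\tilde\theta}_1=-k_1x_2^2\tilde\theta_1,\qquad
\dot{\hat\theta}_2=k_2x_3\,[g(x_3)-\hat\theta_2x_3].
\end{equation}
Thus the time constant of the load estimate at the setpoint is
\[
T:=\frac1{k_2v^2}.
\]

Choose $\bar\theta_1>\theta_1$ such that $iV(i)-\bar\theta_1i^2$ has positive derivative on $I$. We take $\{\hat\theta_1<\bar\theta_1\}$ as the state space. It is forward invariant by \eqref{err}, and it contains the initialization $\hat\theta=0$ of \cite{CIS}. On this set $\hi$ is a locally Lipschitz function of $\hat\theta$. Where $\hi\in\inte I$, it is smooth and $\hat P(\hi)=\hat\theta_2v^2$.

\begin{lemma}\label{lem1}
For every admissible load, the solutions of \eqref{sys}, \eqref{pi}, \eqref{ii} exist for all $t\ge0$. The only equilibrium with $x_3>0$ is $x=x^\star$, $\hat\theta=\theta$, $x_c=-u^\star/K_I$.
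\end{lemma}
\begin{proof}
The derivative of $\frac12(C_{fc}x_1^2+Lx_2^2+Cx_3^2)$ is at most $\sup_i iV(i)-x_3g(0)$, so $x$ cannot escape in finite time. Neither can $\hat\theta$, by \eqref{err}, nor $x_c$, because $\hi\in I$.

At an equilibrium with $x_3=\sigma v$, $\sigma>0$, we have $x_2=\sigma\hi$, $\hat\theta_1=\theta_1$ and $\sigma^2\hat\theta_2v^2=x_3g(x_3)=P(\sigma\hi)$. If $\sigma>1$, monotonicity of $g$ and strict concavity of $P$ give
\[
\sigma P(i^\star)\le\sigma^2\hat\theta_2v^2<\sigma P(\hi).
\]
Hence $\hi>i^\star$ and $\hat\theta_2v^2<P(\hi)$. By \eqref{root} the last inequality forces $\hi=i_-$, a contradiction. If $\sigma<1$ all the inequalities are reversed, and we get the contradiction $i_+=\hi<i^\star$. So $\sigma=1$, and the remaining values follow.
\end{proof}

\begin{remark}\label{rem1}
If $\hi$ is frozen at $i^\star$, the equilibrium is globally asymptotically stable for all admissible loads and all PI gains. This is the argument of \cite[Proposition 1]{CIS}. With tildes for deviations, the derivative of $\frac12(C_{fc}\tilde x_1^2+L\tilde x_2^2+C\tilde x_3^2+K_I\tilde x_c^2)$ is
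\[
\tilde x_1[d(x_1)-i^\star]-\theta_1\tilde x_2^2-\tilde x_3[g(x_3)-g(v)]-K_P\hat y^2,
\]
which is negative for $\tilde x\ne0$, and LaSalle's principle applies. The instabilities found below are therefore caused by adaptation.
\end{remark}

\section{A Lower Bound on the Lag of the Estimator}
\label{sec3}
\subsection{Exact estimators and the characteristic equation}
Near $x^\star$ we may regard \eqref{sys} as a converter with a resistive load whose conductance $\vartheta:=g(x_3)/x_3$ is a second input.

\begin{definition}\label{def1}
Consider a smooth finite-dimensional system $\dot\eta=f_\eta(\eta,x,u)$, $\hat\theta=h_\eta(\eta,x)$. Assume that for $(x,u)=(x^\star,u^\star)$ it has an equilibrium at which $\hat\theta=\theta$ and $\partial f_\eta/\partial\eta$ is Hurwitz. It is an {\em exact estimator} if its cascade with the plant, linearized with inputs $(u,\vartheta)$, has the following properties.
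\begin{itemize}
\item[E1.] The transfer function from $u$ to $\hat\theta$ is zero.
\item[E2.] The static gain from $\vartheta$ to $\hat\theta$ is $(0,1)^\top$.
\end{itemize}
Let $F(s)$ be the transfer function from $\vartheta$ to $\hat\theta_2+(i^\star/v)^2\hat\theta_1$, so that $F(0)=1$. The {\em mean lag} of the estimator is $T_F:=-F'(0)$.
\end{definition}

Property E1 holds whenever a correct estimate of a constant resistor stays correct under every control input. Property E2 excludes static bias. The linearized resistive plant is Hurwitz, being strictly dissipative, so $F$ is stable and $T_F$ is the area between a unit step and the response to it. By \eqref{err}, the I\&I estimator is exact, with $F(s)=1/(1+Ts)$ and $T_F=T$.

In this section and the next, $r$, $P$ and $P'$ are evaluated at $i^\star$ unless an argument is shown. Define
\[
R_0:=\frac{P}{(i^\star)^2},\quad a:=\frac{i^\star P'}{P},\quad \ell:=\frac L{R_0},\quad
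\rho:=\frac r{R_0},\quad \tau:=rC_{fc},\quad \tau_o:=\frac C{\theta_2},\quad\beta:=\alpha-1,
\]
and the rational functions
\[
\zeta:=\ell s+\frac{\theta_1}{R_0}+\frac{\rho}{1+\tau s},\qquad Y:=\alpha+\tau_os,\qquad
m:=\frac{R_0\,s}{v^2(K_Ps+K_I)},\qquad \Phi:=\frac{F\,(1-\zeta)}{a}.
\]
Since $P'=i^\star(R_0-\theta_1-r)>0$, we have $0<a<1$, $\zeta(0)=1-a$ and $\Phi(0)=1$.

\begin{lemma}\label{lem2}
Consider \eqref{sys}, \eqref{pi} with an admissible load and an exact estimator, and put
\begin{equation}\label{chi}
\chi:=N+mD,\qquad N:=Y+\zeta-\beta\Phi,\qquad D:=1+Y\zeta .
\end{equation}
Then $\chi(0)=2-a>0$, and every zero of $\chi$ with positive real part is an eigenvalue of the linearized closed loop. For the I\&I estimator the six eigenvalues are $-k_1(i^\star)^2$ and the roots of the polynomial
\begin{equation}\label{poly}
(1+\tau s)(1+Ts)(K_Ps+K_I)\,\chi(s),
\end{equation}
which has degree five and a positive leading coefficient independent of $\alpha$.
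\end{lemma}
\begin{proof}
Let $e_2,e_3,e_u,e_i$ be the deviations of $x_2,x_3,u,\hi$ divided by their equilibrium values. In the linearization $\tilde x_1=-r\tilde x_2/(1+\tau s)$, $\tilde\vartheta=\beta\theta_2e_3$ and $P'i^\star e_i=v^2\tilde\theta_2+(i^\star)^2\tilde\theta_1$. Using $u^\star v=R_0i^\star$ and $u^\star i^\star=\theta_2v$, the equations of the inductor, the output capacitor, the PI and the estimator become
\[
\zeta e_2+e_3+e_u=0,\qquad Ye_3=e_2+e_u,\qquad me_u=e_2-e_3-e_i,\qquad ae_i=\beta Fe_3 .
\]
Eliminating $e_u$ and $e_i$ leaves
\[
(Y+1)e_3=(1-\zeta)e_2,\qquad (1+m\zeta)e_2=(1-m+\beta F/a)e_3,
\]
whose determinant is $\chi$. A zero $s$ with $\re s>0$ is not an eigenvalue of the resistive plant or of the estimator, so it yields a nonzero solution proportional to $e^{st}$.

For the I\&I estimator the linearized equation of $\tilde\theta_1$ is autonomous and gives the eigenvalue $-k_1(i^\star)^2$. In the remaining characteristic determinant, eliminating $\tilde x_1,\tilde\theta_2,\tilde x_c$ produces the factors $1+\tau s$, $1+Ts$ and $s$, and leaves a constant multiple of $\chi/m$. This is \eqref{poly}. Its leading term comes from $mY\zeta$ and equals $R_0\tau_o\ell\tau Ts^5/v^2$.
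\end{proof}

\subsection{The bound}
For $0<i<i_m$ define
\begin{equation}\label{tfc}
T_{fc}(i):=\frac{i\,[\,r(i)^2C_{fc}-L\,]}{P'(i)} .
\end{equation}
We write $T_{fc}$ for $T_{fc}(i^\star)=(\rho\tau-\ell)/a$.

\begin{proposition}\label{pro1}
Consider \eqref{sys} in closed loop with \eqref{pi} and {\em any} exact estimator. If $T_F<T_{fc}$, there are constants $\alpha_0$ and $K_0$ such that the equilibrium is unstable for all admissible loads with $\alpha\ge\alpha_0$, all $K_P\ge K_0$ and all $K_I>0$. The same holds, whatever $T_F$ is, if $\Phi(s_0)>1$ for some real $s_0>0$.
\end{proposition}
\begin{proof}
We have $\Phi(0)=1$ and $\Phi'(0)=T_{fc}-T_F$, so the first hypothesis implies the second. Write
\[
\chi=\chi|_{\alpha=1}+\beta\,(1+m\zeta-\Phi).
\]
Since $0<m(s_0)\le R_0/(v^2K_P)$, there is a $K_0$ such that, for $K_P\ge K_0$ and $K_I>0$, the factor multiplying $\beta$ is at most $\frac12[1-\Phi(s_0)]<0$ at $s_0$. For these gains the first term is uniformly bounded at $s_0$. Hence $\chi(s_0)<0$ for all $\alpha$ above some $\alpha_0$. The function $\chi$ is real and continuous on $[0,s_0]$ and $\chi(0)>0$. So it has a positive zero, which by Lemma \ref{lem2} is an unstable eigenvalue.
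\end{proof}

\begin{remark}
When $T_{fc}>0$ the bound is attained. By Proposition \ref{pro2}(ii) below, the I\&I estimator with $T=T_{fc}$ gives local exponential stability for all $\alpha\ge1$ and all $K_P\ge K_IL/\theta_1$. The last statement of Proposition \ref{pro1} shows that a fast estimator cannot be repaired by adding a very small, slow tail that merely inflates its mean lag.
\end{remark}

\begin{remark}
For an ideal voltage source $r=0$, and \eqref{tfc} is negative. The obstruction is present exactly when the incremental resistance of the cell exceeds the characteristic impedance $\sqrt{L/C_{fc}}$. If this is so at $i_m$, the required lag grows like $[P(i_m)-P(i^\star)]^{-1/2}$ as $i^\star\to i_m$, because $P''(i_m)<0$.
\end{remark}

\section{The Exact Limit on the I\&I Adaptation Gain}
\label{sec4}
If the PI gains are to remain completely free, a second time constant comes into play, namely
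\[
T_o:=\frac{\tau_o}{a}=\frac{Cv^2}{i^\star P'} .
\]
The next proposition shows that $T_{fc}$ and $T_o$ give the complete answer.

\begin{proposition}\label{pro2}
Consider \eqref{sys} in closed loop with the adaptive PI-PBC \eqref{pi}, \eqref{ii}, with any $k_1>0$.
\begin{itemize}
\item[(i)] The equilibrium is locally exponentially stable for all $K_P,K_I>0$ and all admissible loads with $\alpha\ge1$ {\em if and only if} $T\ge\max\{T_{fc},T_o\}$, that is,
\begin{equation}\label{k2}
k_2\le\frac{P'(i^\star)}{v^2\max\big\{\,i^\star[r(i^\star)^2C_{fc}-L],\ Cv^2/i^\star\big\}} .
\end{equation}
\item[(ii)] If the PI gains are restricted to $K_I/K_P\le\theta_1/L$, the necessary and sufficient condition in (i) becomes $T\ge T_{fc}$.
\item[(iii)] If $L/\theta_1\le C/\theta_2$, statement (i) holds for the class of all admissible loads, that is, for $\alpha\ge0$.
\item[(iv)] For every admissible load with $\alpha>1$ there are positive gains $k_2,K_P,K_I$ that make the equilibrium unstable.
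\end{itemize}
\end{proposition}
\begin{proof}
For $s=j\omega$, $\omega>0$, write
\[
\zeta=p+jq,\qquad \gamma:=\tau_o\omega,\qquad \mu:=aT\omega,\qquad
\delta:=\frac{\rho\,\tau^2\omega^2}{1+\tau^2\omega^2}.
\]
Then $\theta_1/R_0<p<1$, and
\begin{equation}\label{freq}
1-p=a+\delta,\qquad q=\ell\omega-\frac{\delta}{\tau\omega},\qquad
\Phi=\frac{1-p-jq}{a+j\mu},\qquad D=1+\alpha p-\gamma q+j(\alpha q+\gamma p).
\end{equation}
Expanding $(Y+\zeta)(1+\bar Y\bar\zeta)$ gives
\begin{equation}\label{R}
\mathcal R(\alpha):=\re(N\bar D)=\alpha(1+|\zeta|^2)+p(1+\alpha^2+\gamma^2)-\beta\re(\Phi\bar D).
\end{equation}
Note that $D=Y(1/Y+\zeta)\ne0$. As $K_P$ and $K_I$ range over the positive numbers, $m(j\omega)$ ranges over the open first quadrant.

{\em Step 1: necessity, and (iv).} The necessity of $T\ge T_{fc}$ in (i)--(iii) follows from Proposition \ref{pro1}. For $T_o$, let $\omega\to\infty$. Then
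\begin{align*}
N&=j(\tau_o+\ell)\omega+\alpha+\frac{\theta_1}{R_0}+\frac{\beta\ell}{aT}+O(1/\omega),\\
D&=-\tau_o\ell\omega^2+j\Big(\alpha\ell+\frac{\theta_1\tau_o}{R_0}\Big)\omega+O(1).
\end{align*}
Consequently $\im(N\bar D)\to-\infty$, and
\[
\frac{\re(N\bar D)}{\ell^2\omega^2}\ \longrightarrow\
1+\frac{\theta_1\tau_o^2}{R_0\ell^2}-\beta\Big(\frac{T_o}{T}-1\Big).
\]
The limit is negative if $T<T_o$ and $\beta$ is large. It is also negative for any given $\beta>0$ if $T$ is small. In either case, for large $\omega$ the number $-N/D$ lies in the open first quadrant. Hence the equation $\chi(s)=0$, written as
\[
K_P+\frac{K_I}{s}=-\frac{R_0D(s)}{v^2N(s)},
\]
has a positive solution $(K_P,K_I)$ at $s=j\omega$. Its real solution depends continuously on $s$, so it is still positive at a nearby point with $\re s>0$. For those gains the equilibrium is unstable.

{\em Step 2: reduction to the imaginary axis.} Let $\alpha=1$ and $\re s\ge0$. Then $Y$ and $\zeta$ have positive real part, and so does
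\[
\frac DN=\frac1{Y+\zeta}+\frac1{1/Y+1/\zeta}.
\]
Since $\re m\ge0$, we get $\chi=D(N/D+m)\ne0$. Thus \eqref{poly} is Hurwitz for $\alpha=1$. Its roots depend continuously on $\alpha$, and $\chi(0)>0$. To prove sufficiency it is therefore enough to exclude
\begin{equation}\label{cross}
N(j\omega)=-m(j\omega)D(j\omega),\qquad\omega>0,
\end{equation}
for every $\alpha$ in the range considered. Observe that \eqref{cross} implies $\mathcal R(\alpha)=-|D|^2\re m<0$. From now on $T\ge T_{fc}$, that is, $\mu\ge(\rho\tau-\ell)\omega$. With \eqref{freq} this yields
\begin{equation}\label{key}
\mu+q\ \ge\ \rho\tau\omega-\frac{\delta}{\tau\omega}\ =\ \delta\tau\omega .
\end{equation}

{\em Step 3: phase estimates for $\alpha\ge1$.} Let $\varphi:=\arctan(\tau\omega)$, and let $\arg$ denote the principal argument. The number $\zeta$ is the sum of $(\theta_1+jL\omega)/R_0$ and a number with argument $-\varphi$. Also $0<\arg Y<\pi/2$. Therefore
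\begin{equation}\label{args}
-\varphi<\arg\zeta<\arctan(L\omega/\theta_1),\qquad -\varphi<\arg D<\pi .
\end{equation}
Next, write
\[
N=(1+j\gamma+\zeta)+\beta(1-\Phi),\qquad 1-\Phi=\frac{-\delta+j(\mu+q)}{a+j\mu}.
\]
By \eqref{key}, the numerator of $1-\Phi$ has argument in $(\pi/2,\pi-\varphi]$. Hence $0<\arg(1-\Phi)<\pi-\varphi$. The first summand of $N$ has argument in $(-\varphi,\pi/2)$. Both lie in one open half-plane, and we conclude that
\begin{equation}\label{argN}
-\varphi<\arg N<\pi-\varphi,\qquad \im\Phi<0,\qquad \im N\ge\gamma+q .
\end{equation}

Suppose that \eqref{cross} holds. Then $\arg m+\arg D-\arg N$ is an odd multiple of $\pi$. By \eqref{args} and \eqref{argN} it lies in $(-\pi,2\pi)$, so it equals $\pi$. It follows that $\arg D>\pi/2-\varphi>0$, that is, $\alpha q+\gamma p>0$. Since $\alpha\ge1>p$, this gives $q>-\gamma$. Hence $\arg N>0$ by \eqref{argN}, and
\begin{equation}\label{sum}
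\arg m+\arg D>\pi,\qquad \im D>0 .
\end{equation}

{\em Step 4: sufficiency in (ii).} If $K_I/K_P\le\theta_1/L$, then $\arg m\le\arctan(\theta_1/(L\omega))$. By \eqref{args}, $\arg m+\arg\zeta<\pi/2$. Since $\im D>0$, we also have $\arg D<\arg Y+\arg\zeta<\pi/2+\arg\zeta$. Together these contradict \eqref{sum}.

{\em Step 5: sufficiency in (i).} Now $T\ge T_o$ as well, that is, $\mu\ge\gamma$. By \eqref{sum}, $\arg D>\pi/2$. So \eqref{freq} gives $q>0$ and $-\gamma q<\re D<0$. Moreover
\[
-\re\Phi=\frac{q\mu-a(1-p)}{a^2+\mu^2}\le\frac q\mu .
\]
Using $\im\Phi<0<\im D$, we obtain
\[
-\re(\Phi\bar D)\ \ge\ (-\re\Phi)\re D\ \ge\ -\frac{\gamma q^2}{\mu}\ \ge\ -q^2 .
\]
Then \eqref{R} yields $\mathcal R(\alpha)>\alpha q^2-\beta q^2>0$, contradicting \eqref{cross}.

{\em Step 6: sufficiency in (iii).} It remains to treat $0\le\alpha<1$. The hypothesis $L/\theta_1\le\tau_o$ and the inequality $\mu\ge\gamma$ give $q<\ell\omega\le p\gamma\le p\mu$. Multiplying \eqref{key} by $\ell\omega-q=\delta/(\tau\omega)$, we get
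\begin{equation}\label{del}
\delta^2\le(\mu+q)(\ell\omega-q)\le(\mu+q)(p\mu-q).
\end{equation}
In particular $\delta^2+q^2\le\mu^2$. Hence $|1-\zeta|\le a+\mu$ and $|\Phi|\le2$. Substituting $D=1+j\gamma\zeta+\alpha\zeta$ in \eqref{R} gives
\[
\mathcal R(\alpha)\ge(1-\alpha)\mathcal R(0)+\alpha\big(1+|\zeta|^2-|\Phi||\zeta|\big)\ge(1-\alpha)\mathcal R(0).
\]
Finally, by \eqref{freq} and \eqref{R},
\[
(a^2+\mu^2)\mathcal R(0)=p(1+\gamma^2)(a^2+\mu^2)+a(1-p)-a\gamma q-q\mu+\gamma\mu q^2-p(1-p)\gamma\mu .
\]
Here $p\mu^2-q\mu\ge\delta^2/2$ by \eqref{del}, while $a\gamma q\le ap\gamma\mu$ and $1-p=a+\delta$. Dropping nonnegative terms,
\begin{align*}
(a^2+\mu^2)\mathcal R(0)&\ge p\gamma^2\mu^2-p(2a+\delta)\gamma\mu+a(a+\delta)+\tfrac12\delta^2\\
&=p\big(\gamma\mu-a-\tfrac\delta2\big)^2+(1-p)\big(a+\tfrac\delta2\big)^2+\tfrac14\delta^2>0 .
\end{align*}
So $\mathcal R(\alpha)>0$, and \eqref{cross} is impossible.
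\end{proof}

\begin{remark}
Propositions \ref{pro1} and \ref{pro2} use only the value and the slope of $V$ at $i^\star$. They hold for any smooth curve with $r,P,P'>0$ there, including the power function of \cite{BEL}. Being local, they are unaffected by saturation of the duty ratio when $0<u^\star<1$.
\end{remark}

\section{Loss of Practical Stability}
\label{sec5}
An unstable equilibrium could still be surrounded by a small residual set. In this section we show that, for stiff batteries, the threshold \eqref{tfc} also governs large excursions. To a compact interval $J\subset\inte I$ we associate the operating region
\[
\calb_J:=\big\{(x_2,x_3)\;|\;v/2\le x_3\le2v,\ \ vx_2/x_3\in J\big\}.
\]

\subsection{Two preliminary lemmas}
We use a quadratic cone condition of the kind introduced by Smith \cite{SMI}, see also \cite{FOR}. Its persistence under high gain is in the spirit of geometric singular perturbation theory \cite{FEN}. We prove the two facts that we need.

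\begin{definition}
Let $f$ be a smooth vector field and $\calk$ a compact subset of its domain. Denote by $\Inv\calk$ the union of the orbits that stay in $\calk$ for all $t\in\rea$. We call $\calk$ {\em expelling} if, in some smooth coordinates around $\Inv\calk$, there are a compact convex set $\caln$ with $\Inv\calk\subset\inte\caln$, a matrix $\Pi=\diag(1,-\kappa_2,\dots,-\kappa_n)$ with all $\kappa_k>0$, and an $\epsilon>0$, such that
\begin{equation}\label{cone}
\Pi\,\nabla f+\nabla f^\top\Pi-\epsilon\Pi\succ0\quad\text{on }\caln,
\end{equation}
where $\nabla f$ is the Jacobian matrix.
\end{definition}

\begin{lemma}\label{lem3}
If $\calk$ is expelling, the points whose forward orbit stays in $\calk$ form a set of Lebesgue measure zero.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the closed set of points whose forward orbit stays in $\caln$, and let $e$ be the difference of two solutions starting in $\Sigma$. By convexity and \eqref{cone}, $\frac{d}{dt}e^\top\Pi e\ge\epsilon\,e^\top\Pi e$. Since $e$ is bounded, $e(0)^\top\Pi e(0)\le0$. Thus every line parallel to the first axis meets $\Sigma$ at most once, and $\Sigma$ is null by Fubini's theorem. A forward orbit in $\calk$ has its limit set in $\Inv\calk$, so it lies in $\Sigma$ at some integer time. The preimages of $\Sigma$ under the flow are null, and the claim follows.
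\end{proof}

\begin{lemma}\label{lem4}
Consider the system
\begin{equation}\label{hg}
\dot\xi=f(\xi,\nu),\qquad \dot\nu=-\lambda\, b(\xi,\nu)\,\nu+h(\xi,\nu),\qquad\nu\in\rea,
\end{equation}
where $f$, $h$ and $b>0$ are smooth on an open set and independent of $\lambda$. Let $\calk'$ be a compact subset of that set. If $\calk:=\{\xi\;|\;(\xi,0)\in\calk'\}$ is expelling for $f(\cdot,0)$, then $\calk'$ is expelling for \eqref{hg} for all large $\lambda$.
\end{lemma}
\begin{proof}
Take a constant $\nu_0>\max_{\calk'}|h|/\min_{\calk'}b$. On $\Inv\calk'$ we have $|\nu|<\nu_0/\lambda$. By the Arzel\`a--Ascoli theorem, any sequence of complete orbits in $\calk'$ with $\lambda\to\infty$ has a subsequence whose $\xi$-components converge, uniformly on bounded intervals, to a complete orbit of $f(\cdot,0)$ in $\calk$. Hence, for large $\lambda$, $\Inv\calk'$ lies in the interior of $\caln':=\caln\times[-\nu_0/\lambda,\nu_0/\lambda]$.

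Use for $\xi$ the coordinates of \eqref{cone}, which does not alter the form of \eqref{hg}, and take $\Pi':=\diag(\Pi,-1)$. Since $\lambda\nu$ is bounded on $\caln'$, the matrix in \eqref{cone} for the full system is
\[
\begin{bmatrix}G(\xi)+o(1)&O(1)\\O(1)&2\lambda b+O(1)\end{bmatrix},
\]
uniformly on $\caln'$, where $G\succ0$ is the corresponding matrix for $f(\cdot,0)$. It is positive definite for large $\lambda$.
\end{proof}

\subsection{Large excursions}
\begin{proposition}\label{pro3}
Consider \eqref{sys} with the battery \eqref{bat}, in closed loop with \eqref{pi}, \eqref{ii}. Fix $k_1,k_2>0$ and a compact interval $J\subset\inte I$ such that
\begin{equation}\label{viol}
T<T_{fc}(i)\qquad\text{for all }i\in J .
\end{equation}
There is an $\alpha_0$ with the following property. For every $\alpha\ge\alpha_0$ and $K_I>0$ there is a $K_0$ such that, for every $K_P\ge K_0$ and Lebesgue almost every initial condition,
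\[
(x_2(t),x_3(t))\notin\calb_J\qquad\text{for arbitrarily large }t .
\]
\end{proposition}
\begin{proof}
We apply Lemma \ref{lem4} twice, first with $\lambda=\alpha$ and then with $\lambda=K_P$.

{\em Step 1: coordinates.} On the open set where $x_2,x_3>0$ and $\hi\in\inte I$, define
\[
W:=\tfrac12(Lx_2^2+Cx_3^2),\quad M:=L\hi^2+Cv^2,\quad \sigma:=\sqrt{2W/M},\quad
S:=W+\hat\theta_2/k_2,\quad w:=K_Ix_c .
\]
Then $(x_1,S,\tilde\theta_1,\sigma,w,\hat y)$ are smooth coordinates. Indeed, $\hi$ can replace $\hat\theta_2$. For fixed $\hi$, the pair $(\sigma,\hat y)$ can replace $(x_2,x_3)$, because $M^2\sigma^2=(L\hi x_2+Cvx_3)^2+LC\hat y^2$. Lastly, $S=\frac12M\sigma^2+T\hat P(\hi)$ has positive derivative with respect to $\hi$.

From \eqref{sys} and \eqref{err},
\begin{equation}\label{WS}
\dot W=x_1x_2-\theta_1x_2^2-x_3g_\alpha(x_3),\qquad
\dot S=x_1x_2-\theta_1x_2^2-\hat\theta_2x_3^2 .
\end{equation}
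So the load does not appear in $\dot S$. Among the six coordinates, the control appears only in the derivative of $\hat y$:
\begin{equation}\label{ydot}
\dot{\hat y}=b_2u+h_2=-K_Pb_2\hat y-b_2w+h_2,
\end{equation}
where
\[
b_2:=\frac{\hi x_2}{C}+\frac{vx_3}{L}>0,\qquad
h_2:=\dot{\hi}\,x_3-\frac{\hi\,g_\alpha(x_3)}{C}-\frac{v(x_1-\theta_1x_2)}{L}.
\]
The closed loop thus has the form \eqref{hg} with $\nu=\hat y$ and $\lambda=K_P$.

Setting $\hat y=0$ gives $x_2=\sigma\hi$, $x_3=\sigma v$ and $\dot w=0$. What remains is a system $\mathcal S_1$ for $(x_1,S,\tilde\theta_1,\sigma)$:
\begin{equation}\label{S1}
\begin{aligned}
C_{fc}\dot x_1&=d(x_1)-\sigma\hi,&
\dot S&=\sigma\hi\,[x_1-\sigma V(\hi)+\sigma\hi\tilde\theta_1],\\
\dot{\tilde\theta}_1&=-k_1\sigma^2\hi^2\tilde\theta_1,&
\dot\sigma&=-\alpha b_1(\sigma-1)+h_1 .
\end{aligned}
\end{equation}
To obtain the last equation, use $M\sigma\dot\sigma=\dot W-L\hi\sigma^2\dot{\hi}$. The parameter $\alpha$ enters only through $x_3g_\alpha(x_3)=\theta_2v^2\sigma[1+\alpha(\sigma-1)]$. This quantity appears in $\dot W$ with coefficient $-1$ and in $\dot{\hi}$ with coefficient $1/(T\hat P'(\hi))$. Hence $h_1$ is independent of $\alpha$, and
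\[
b_1=\frac{\theta_2v^2}{M}\Big(1+\frac{L\hi\sigma^2}{T\hat P'(\hi)}\Big)>0 .
\]
So $\mathcal S_1$ also has the form \eqref{hg}, with $\nu=\sigma-1$ and $\lambda=\alpha$. Let $\mathcal S_0$ be the system for $(x_1,S,\tilde\theta_1)$ obtained by setting $\sigma=1$.

Choose a compact interval $X$ whose interior contains $V([\frac12\min J,\,2\max J])$, and a constant $0<\epsilon_1<\bar\theta_1-\theta_1$. In the state spaces of $\mathcal S_0$ and $\mathcal S_1$, respectively, put
\begin{align*}
\calk_0&:=\{x_1\in X,\ \hi\in J,\ |\tilde\theta_1|\le\epsilon_1\},\\
\calk_1&:=\{x_1\in X,\ \hi\in J,\ |\tilde\theta_1|\le\epsilon_1,\ \tfrac12\le\sigma\le2\}.
\end{align*}

{\em Step 2: $\calk_0$ is expelling for $\mathcal S_0$.} Use the coordinates $(\Delta,\hi,\tilde\theta_1)$, where $\Delta:=x_1-V(\hi)$. On $\Inv\calk_0$ we have $\tilde\theta_1=0$, since otherwise $\tilde\theta_1$ would be unbounded in backward time. On the plane $\tilde\theta_1=0$, the system reads
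\begin{equation}\label{S0}
\dot{\hi}=\frac{\Delta}{\Lambda(\hi)},\qquad \dot\Delta=\Gamma(\Delta,\hi)\,\Delta,
\end{equation}
with
\[
\Lambda(i):=L+\frac{TP'(i)}{i},\qquad
\Gamma(\Delta,i):=\frac{r(i)}{\Lambda(i)}+\frac1{C_{fc}}\int_0^1d'\big(V(i)+\varsigma\Delta\big)\,\mathrm d\varsigma .
\]
Condition \eqref{viol} says that $\Lambda<r^2C_{fc}$ on $J$. Equivalently,
\[
\Gamma(0,i)=\frac{r(i)}{\Lambda(i)}-\frac1{r(i)C_{fc}}>0,\qquad i\in J .
\]
Suppose that $\Delta\ne0$ on an orbit in $\Inv\calk_0$. Then $\Delta$ keeps its sign, so $\hi$ is monotone and bounded, and $\Delta$ is integrable. As $\dot\Delta$ is bounded, $\Delta\to0$ when $t\to\infty$. But then $\Gamma$ is eventually positive and $|\Delta|$ increases, a contradiction. So $\Inv\calk_0$ lies in the segment $\{0\}\times J\times\{0\}$.

On this segment the Jacobian is
\[
\begin{bmatrix}\Gamma&0&*\\1/\Lambda&0&*\\0&0&-k_1\hi^2\end{bmatrix},
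\]
where the stars are bounded entries. Take $\epsilon:=\min_J\Gamma(0,\cdot)$. The matrix in \eqref{cone} is then
\[
\begin{bmatrix}2\Gamma-\epsilon&-\kappa_2/\Lambda&*\\-\kappa_2/\Lambda&\epsilon\kappa_2&*\\ *&*&\kappa_3(2k_1\hi^2+\epsilon)\end{bmatrix},
\]
with stars that do not depend on $\kappa_3$. It is positive definite if we first choose $\kappa_2$ small and then $\kappa_3$ large. By continuity it remains so on a thin box around the segment. Thus $\calk_0$ is expelling.

By Lemma \ref{lem4} there is an $\alpha_0$ such that $\calk_1$ is expelling for $\mathcal S_1$ whenever $\alpha\ge\alpha_0$. Fix such an $\alpha$, and fix $K_I>0$.

{\em Step 3: bounds that are uniform in $K_P$.} Let $K_P\ge1$, and consider a solution of the full closed loop with $(x_2,x_3)\in\calb_J$ for all large $t$. The constants in this step depend neither on the solution nor on $K_P$.

Eventually $x_2\in[\frac12\min J,\,2\max J]$. Hence $x_1$ eventually stays in $X$. By \eqref{err}, $\tilde\theta_1\to0$ and $\hat\theta_2$ approaches the range of $g_\alpha(x_3)/x_3$ over $[v/2,2v]$. Since $\hi$ is locally Lipschitz in $\hat\theta$, the signal $\hi(t)$ is eventually Lipschitz with a uniform constant. Equation \eqref{ydot} holds almost everywhere, also when $\hi$ is at an endpoint of $I$. So there is a constant $B_0$ such that eventually $|\hat y|\le B_0$, $|h_2|\le B_0$ and $b_2\ge b_0:=v^2/(2L)$. Now
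\[
\dot u=-K_P(b_2u+h_2)-K_I\hat y,\qquad \dot w=-\frac{K_I}{K_P}(w+u),\qquad \hat y=-\frac{u+w}{K_P}.
\]
With $B_1:=B_0(1+K_I)/b_0$, these three equations give in turn
\[
\limsup_{t\to\infty}|u|\le B_1,\qquad \limsup_{t\to\infty}|w|\le B_1,\qquad
\limsup_{t\to\infty}|\hat y|\le\frac{2B_1}{K_P}.
\]
Choose a compact interval $J'\subset\inte I$ with $J\subset\inte J'$. Since $\hi=(vx_2+\hat y)/x_3$, for large $K_P$ the solution eventually stays in the compact set
\[
\calk_2:=\{x_1\in X,\ (x_2,x_3)\in\calb_J,\ \hi\in J',\ |\tilde\theta_1|\le\epsilon_1,\ |w|\le B_1+1\}.
\]

{\em Step 4: conclusion.} The section $\hat y=0$ of $\calk_2$ is $\calk_1\times\{|w|\le B_1+1\}$. It is expelling for $\mathcal S_1$ augmented with $\dot w=0$. To see this, replace $\caln$ by $\caln\times\{|w|\le B_1+2\}$ and $\Pi$ by $\diag(\Pi,-1)$, which only adds the diagonal entry $\epsilon$ to \eqref{cone}. By Lemma \ref{lem4}, $\calk_2$ is expelling for the closed loop for all large $K_P$. By Lemma \ref{lem3}, the points whose forward orbit stays in $\calk_2$ form a null set.

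By Step 3, every solution that eventually remains in $\calb_J$ lies in this null set at some integer time. The closed-loop vector field is locally Lipschitz, so preimages of null sets under its flow are null. This completes the proof.
\end{proof}

\begin{remark}
Equation \eqref{S0} gives a circuit interpretation of the bound. Against a stiff battery, the lag of the estimator acts as an extra inductance $TP'(i)/i$ in series with $L$, and the rule \eqref{root} acts as a negative resistance $-r$. The inequality $T\ge T_{fc}$ says that the total inductance $\Lambda$ is at least $r^2C_{fc}$.
\end{remark}

\section{Numerical Example}
\label{sec6}
We evaluate the formulas for the data of \cite[Table I]{CIS}, with $v=40$\,V. These are $C_{fc}=50$\,mF, $C=1.5$\,mF, $L=36.1\,\mu$H, $\theta_1=0.1\,\Omega$, $1/\theta_2=4.608\,\Omega$ and
\[
(c_1,\dots,c_5)=(39.3543,\ 2.5825,\ 0.1808,\ 0.0046,\ 1.2610).
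\]
The tuning of the adaptive controller used there is $K_P=1$, $K_I=0.001$, $k_1=k_2=10$, which gives $T=62.5\,\mu$s. The derived quantities are listed in Table \ref{table1}.

\begin{table}[h]
\centering
\begin{tabular}{ccccccccc}
\toprule
$i^\star$&$u^\star$&$r$&$R_0$&$P'$&$a$&$r^2C_{fc}$&$T_{fc}$&$T_o$\\
\midrule
$12.38$\,A&$0.701$&$0.3955\,\Omega$&$2.265\,\Omega$&$21.91$\,V&$0.7812$&$7.82$\,mH&$4.40$\,ms&$8.85$\,ms\\
\bottomrule
\end{tabular}
\caption{Operating point and limits for the data of \cite{CIS}}
\label{table1}
\end{table}

\subsection{Admissible adaptation gains}
Here $L/\theta_1=0.361$\,ms and $C/\theta_2=6.912$\,ms, so Proposition \ref{pro2}(iii) applies. The largest $k_2$ that gives local exponential stability for all admissible loads and all PI gains is approximately $0.0706$. For $\alpha\ge1$ and $K_I/K_P\le\theta_1/L\approx2770\,\mathrm s^{-1}$, it is approximately $0.142$. The published estimator is thus about $70$ times faster than Proposition \ref{pro1} allows any exact estimator to be.

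\subsection{A battery that destabilizes the published tuning}
Replace the resistor by a $38$\,V battery with internal resistance $0.2304\,\Omega$. It draws the same $8.68$\,A at $40$\,V, and $\alpha=20$. At $s=100\,\mathrm s^{-1}$,
\[
\zeta\approx0.1044,\qquad Y\approx20.691,\qquad \Phi\approx1.1393,\qquad m\approx0.00142,
\]
so that $\chi(100)\approx-0.85$. The polynomial \eqref{poly} is positive at $0$ and for large $s$. Hence there are two positive eigenvalues, one of them larger than $100\,\mathrm s^{-1}$. By Remark \ref{rem1}, the same loop is globally asymptotically stable if the estimate is frozen at its correct value.

\subsection{Size of the excursions}
The search range $x_1\in[21,48]$\,V of \cite{CIS} corresponds to $I\approx[0.02,40.3]$\,A, while $i_m\approx44.7$\,A. On $I$ we have $P'(i)<V(i)\le48$\,V and $r(i)\ge c_3+c_2/i$. In millihenries, with $i$ in amperes,
\[
\Lambda(i)\le0.0361+\frac3i<1.63+\frac{46}{i}\le r(i)^2C_{fc}.
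\]
So for $k_2=10$ condition \eqref{viol} holds on the {\em whole} search range. Take $J=[0.05,40]$\,A in Proposition \ref{pro3}. For a stiff enough battery and all large $K_P$, almost every trajectory is outside the box
\[
0.1\,\mathrm A\le x_2\le36\,\mathrm A,\qquad 36\,\mathrm V\le x_3\le44\,\mathrm V
\]
at arbitrarily large times, although the load needs a steady inductor current of only $12.38$\,A. The constants $\alpha_0$ and $K_0$ of that proposition are not explicit, so we do not assert this for the particular values $\alpha=20$ and $K_P=1$.

\section{Concluding Remarks}
\label{sec7}
Monotonicity of the source and of the load makes the gains of the PI-PBC free, but it does not make the adaptation gain free. When $r^2C_{fc}>L$, no exact estimator with mean lag below \eqref{tfc} tolerates all batteries at large proportional gain, and the I\&I estimator attains this bound. For that estimator, \eqref{k2} is the exact condition for keeping the PI gains free, in the sense of local exponential stability, with all loads at least as stiff as a resistor. Its right-hand side tends to zero at the maximum power point, so no fixed adaptation gain serves all operating points below it.

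Our sufficiency statements are local. It remains open whether \eqref{k2}, imposed over the whole range $I$, also gives global convergence. The lower bound concerns controllers that obtain the current reference from the static polarization curve, as in \eqref{root}. It does not exclude faster adaptation with a reference generator that accounts for the energy stored in the coupling capacitor.

\end{document}
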